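# Closing the Information-Autoencoding Family: A Query Complexity Perspective on Tractable Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The closure theorem for the information-autoencoding family lists the KL objectives that the chain rule can turn into computable terms. We remove both of its restrictions, allowing all $f$-divergences and finite-order Rényi divergences, and allowing any algorithm that samples and evaluates the model. Each of the three known classes then gains exactly one objective, a symmetrized posterior divergence. For every objective outside the enlarged classes, even choosing the better of two models takes exponentially many queries. We also determine exactly which further objectives become tractable when likelihood ratios are bounded.

## 1 Introduction

Latent variable generative models are trained with many different objectives, among them those of the VAE, β-VAE, InfoVAE, InfoGAN and ALI/BiGAN. Anonymous (2018), published in revised form as Zhao et al. (2018), writes all of these as combinations of mutual informations and divergences. Its Theorems 1–3, together called the closure theorem, enumerate the combinations that are likelihood-based, unary likelihood-free or binary likelihood-free computable.

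That enumeration has two limitations, both noted by its authors. It covers only KL divergences; the published version argues for other divergences without a formal proof. It also defines computability by rewriting rules and a fixed list of terms, so it does not exclude importance sampling or any other estimator.

In this paper we classify objectives by the number of queries that the best algorithm needs. We obtain three results.

- For objectives built from mutual informations, $f$-divergences and Rényi divergences, we find the exact tractable class at each of the three levels. Its members need $O(n^2)$ queries on models of size $n$, and all other objectives need $2^{\Omega(n)}$. At every level the known list is one objective short.
- Under bounded likelihood ratios there is a second exact classification, which identifies everything that importance sampling adds.
- For the KL objectives lying between the two classes, importance sampling is optimal up to logarithmic factors.

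Earlier lower bounds concern particular quantities or estimators. These include certified bounds on mutual information (McAllester and Stratos, 2020), gradient estimators for α-divergences (Geffner and Domke, 2021), and importance sampling and partition functions (Chatterjee and Diaconis, 2018; Block and Shetty, 2026). Such bounds do not yield a classification, because intractable terms can cancel, as they do in the ELBO. Our task is to find every cancellation.

Section 2 defines the family, Section 3 states the classification, and Section 4 applies it. Proofs are in the appendices.

## 2 The Extended Information-Autoencoding Family

**Definition 1 (Model).** A model is a pair of distributions $p(x,z)=p(z)p(x|z)$ and $q(x,z)=q(x)q(z|x)$ on a finite set $\mathcal X\times\mathcal Z$, with a common support and positive marginals. We call $q(x)$ the data and $p(z)$ the prior. The model has *size $n$* if $\mathcal X,\mathcal Z\subseteq\{0,1\}^n$ and every nonzero joint probability is at least $2^{-n}$.

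We use four likelihood ratios:
$$u=\frac{p(x)}{q(x)},\qquad v=\frac{p(z)}{q(z)},\qquad r=\frac{p(x,z)}{q(x,z)},\qquad t=\frac{p(z|x)}{q(z|x)}=\frac ru .$$
Let $U,V,W$ be the laws of $u,v,r$ under $q$. A model is *$R$-bounded* if $r$ and $t$ lie in $[1/R,R]$.

**Definition 2 (Admissible Divergence).** An admissible divergence has the form
$$D(P\|Q)=\mathbb E_Q[f(P/Q)]+\sum_\gamma c_\gamma\log\mathbb E_Q[(P/Q)^\gamma].$$
Here $f$ is continuous on $(0,\infty)$ with $f(1)=0$, the $c_\gamma$ are real, and $\gamma$ ranges over a finite subset of $\mathbb R\setminus\{0,1\}$.

This covers all linear combinations of $f$-divergences and finite-order Rényi divergences, in either direction.

**Definition 3 (Extended Family).** $\mathcal F$ is the vector space of objectives
$$\begin{aligned}\mathcal L={}&\alpha_1I_p(x;z)+\alpha_2I_q(x;z)\\&+D_1(p(x,z)\|q(x,z))+D_2(p(x)\|q(x))+D_3(p(z)\|q(z))\\&+\mathbb E_{p(x)}D_4(p(z|x)\|q(z|x))+\mathbb E_{q(x)}D_5(p(z|x)\|q(z|x))\\&+\mathbb E_{p(z)}D_6(p(x|z)\|q(x|z))+\mathbb E_{q(z)}D_7(p(x|z)\|q(x|z)),\end{aligned}$$
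where $\alpha_1,\alpha_2\in\mathbb R$ and each $D_i$ is admissible, with generator $f_i$ and Rényi coefficients $c_{i\gamma}$.

### 2.1 Relationship with Existing Objectives

**1)** Up to constants, variational mutual information maximization (Barber and Agakov, 2003) and the β-ELBO (Higgins et al., 2017) are
$$\mathcal L_{\rm VMI}=-\mathbb E_p\log\frac{q(z|x)}{p(z)},\qquad \mathcal L_\beta=D_{\rm KL}(q(x,z)\|p(x,z))+(\beta-1)\,\mathbb E_q\log\frac{q(z|x)}{p(z)}.$$
Let $\mathcal S_1$ be the span of $\mathcal L_{\rm VMI}$ and all $\mathcal L_\beta$.

**2)** Let $\mathcal S_2$ be spanned by $\mathcal S_1$ and the marginal terms $D_2,D_3$. These are the combinations of InfoGAN and InfoVAE with admissible divergences.

**3)** Let $\mathcal S_3$ be spanned by $\mathcal S_2$ and the joint terms $D_1$. With KL divergences only, $\mathcal S_1,\mathcal S_2,\mathcal S_3$ are the three lists of the closure theorem.

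**4)** The missing objective is
$$\mathcal L_{\rm sym}=\mathbb E_{p(x)}\big[D_{\rm KL}(p(z|x)\|q(z|x))+D_{\rm KL}(q(z|x)\|p(z|x))\big].$$
If $(x,z)\sim p$ and $z'\sim q(\cdot|x)$, the two occurrences of $\log p(x)$ cancel, so
$$\mathcal L_{\rm sym}=\mathbb E\left[\log\frac{p(x,z)}{q(z|x)}-\log\frac{p(x,z')}{q(z'|x)}\right].\tag{1}$$
Identity (1) is Theorem 1 of Domke (2021), who uses it as an inference diagnostic. A related cancellation appears in Grosse et al. (2015). Our contribution is to show that nothing else in $\mathcal F$ is missing.

## 3 Enumeration of Tractable Families

### 3.1 Likelihood-based and Likelihood-free Access

**Definition 4 (Access Levels).** An algorithm may be randomized and adaptive, and its computation is unrestricted.

1. At *level 1* (likelihood-based), a query draws from $q(x)$, $p(z)$, $p(\cdot|z)$ or $q(\cdot|x)$, or evaluates $p(z)$, $p(x|z)$ or $q(z|x)$. The algorithm chooses the arguments, and strings outside $\mathcal X$ or $\mathcal Z$ are reported as absent.
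2. At *level 2* (unary likelihood-free), the algorithm is also given $U$ and $V$.
3. At *level 3* (binary likelihood-free), it is also given $U$, $V$ and $W$.

Thus levels 2 and 3 supply, at no cost, the exact value of every admissible divergence between the relevant distributions.

**Definition 5 (Selection).** In *$\varepsilon$-selection*, the algorithm has access to two models of size $n$ with the same data and prior. With probability at least $2/3$, it must return one whose objective is within $\varepsilon$ of the smaller value.

Selection is optimization over a parameter set with two elements. It ignores constants that depend only on the data and prior, such as the data entropy.

### 3.2 Enumeration of the Extended Family

Put $\mathcal C_k=\mathcal S_k+\mathbb R\,\mathcal L_{\rm sym}$. Throughout, $k\in\{1,2,3\}$, $0<\varepsilon\le1$, and constants may depend on the objective.

**Theorem 1.** *Let $\mathcal L\in\mathcal F$.*

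**1)** *If $\mathcal L\in\mathcal C_k$, then $O(n^2/\varepsilon^2)$ queries at level $k$ estimate the difference between the two objective values to within $\varepsilon$ with probability $2/3$. In particular, they solve $\varepsilon$-selection.*

**2)** *Otherwise there are $\varepsilon,c>0$ such that, for all large $n$, $\varepsilon$-selection at level $k$ needs $2^{cn}$ queries.*

When the encoder is close to the posterior, importance sampling estimates $p(x)$. The next theorem determines what this adds. Let $\mathcal P\subset\mathcal F$ consist of the objectives with only the posterior terms $D_4,D_5$.

**Theorem 2.** *Let $\mathcal L\in\mathcal F$.*

**1)** *If $\mathcal L\in\mathcal C_k+\mathcal P$, then for all $R$ and $\varepsilon$, $O(n^2/\varepsilon^2)+O_{R,\varepsilon}(1)$ queries at level $k$ solve $\varepsilon$-selection on $R$-bounded models.*

**2)** *Otherwise there are $R,\varepsilon,c>0$ such that, for all large $n$, $\varepsilon$-selection at level $k$ needs $2^{cn}$ queries even on $R$-bounded models.*

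For KL objectives between the two classes, the dependence on $R$ is essentially linear.

**Theorem 3.** *Suppose $\mathcal L\notin\mathcal C_k$ is the sum of a member of $\mathcal C_k$ and a member of $\mathcal P$ that uses only KL and reverse KL. Fix a small enough $\varepsilon$ and a large enough constant $C$. For large $R$ and $n\ge C\log R$, $\varepsilon$-selection at level $k$ on $R$-bounded models needs $\Omega(R)$ queries, and $O(n^2+R\log^4R)$ suffice.*

Theorem 1 also gives the closure theorem itself, for all admissible divergences and with no restriction on transformations.

**Corollary 1.** *Suppose that on all models, up to a constant depending on the data and prior, $\mathcal L\in\mathcal F$ equals a linear combination of:*

- *expectations under $p$ or $q$ of $\log p(z)$, $\log p(x|z)$ and $\log q(z|x)$;*
- *if $k=2$, any functions of $(U,V)$; if $k=3$, any functions of $(U,V,W)$.*

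*Then $\mathcal L\in\mathcal S_k$.*

We outline the lower bounds here and prove them in Appendix B. We assemble a large model from many randomly named copies of small blocks, so that an algorithm almost never enters the same copy twice. Two collections of blocks that look alike from a single entry are then indistinguishable, and a tractable objective must agree on them. Each such pair imposes a functional equation on the $D_i$, and we solve these equations.

Random naming with matched low-order statistics is a standard method in distribution testing (Raskhodnikova et al., 2009; Valiant, 2011). Characterizing information measures by functional equations is also classical (Aczél and Daróczy, 1975).

### 3.3 Extensions and Limitations

Some restriction on the divergences is necessary. Appendix A gives a data-processing divergence whose posterior term is tractable at level 1 but lies outside $\mathcal C_3$.

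We do not classify objectives with Wasserstein or kernel terms. The lower bounds are worst-case and black-box, and use finite models in which some probabilities are zero. Levels 2 and 3 supply values of divergences, as the original lists of terms do. They do not supply pointwise discriminators.

## 4 Applications

### 4.1 A Likelihood-based Objective Outside the Known Lists

For $\lambda>0$, consider $D_{\rm KL}(q(x,z)\|p(x,z))+\lambda\mathcal L_{\rm sym}$. This is a KL Lagrangian with positive multipliers, and it vanishes exactly when $p=q$. By (1), it has an unbiased level 1 estimator, up to the data entropy. Yet Appendix A shows that it is not equivalent to any member of $\mathcal S_3$.

This does not contradict the closure theorem, whose computable terms include no expectation under $p(x)q(z|x)$.

### 4.2 The Cost of Common Objectives

The negative log-likelihood equals $D_{\rm KL}(q(x)\|p(x))$ up to a constant. Both this divergence and $I_p$ lie in $\mathcal C_1+\mathcal P$ but not in $\mathcal C_1$ (step 7 of Appendix B). At level 1, their cost on $R$-bounded models is therefore essentially linear in $R$. In contrast, $I_q$ lies outside $\mathcal C_1+\mathcal P$ (step 6), so its cost is exponential even for a constant $R$.

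The exact variational Rényi bound of Li and Turner (2016), for finite orders other than 0 and 1, also lies in $\mathcal C_1+\mathcal P$ up to a constant. It lies outside $\mathcal C_3$ (step 7), so without bounded ratios it is intractable at every level.

## 5 Conclusion

Once $\mathcal L_{\rm sym}$ is added, the known lists of objectives are complete for arbitrary query algorithms, over all $f$-divergences and finite-order Rényi divergences. Bounded likelihood ratios add precisely the posterior terms. Metric divergences, discriminator access and models with more than two groups of variables are left open.

## A Examples Outside the Known Lists

**Example 1.** Let $\mathcal X=\{+,-\}$ and $\mathcal Z=\{1,2,3,4\}$. Let $q$ be uniform and $p(\pm,z)=(1\pm s_z)/8$. For $j\in\{1,2\}$, compare
$$s=\tfrac14(1,2,-3,j)\qquad\text{and}\qquad s'=\tfrac14(-1,-2,3,j).$$
Both models have a uniform prior, $v=1$, $u=1\pm j/16$, and the same $W$. Since $q$ is uniform, every term listed in Corollary 1 takes the same value on both. So does every member of $\mathcal S_3$. However,
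$$\mathcal L_{\rm sym}=\mathbb E_q[(r-u)\log r]=\mathbb E_q[(r-1)\log r]-\frac j{128}\sum_z\log\frac{1+s_z}{1-s_z},$$
so $\mathcal L_{\rm sym}(s)-\mathcal L_{\rm sym}(s')=\frac j{64}\log\frac75\neq0$.

**Example 2.** Let $D(P\|Q)$ be the total variation distance between $P\otimes Q$ and $Q\otimes P$. This strict divergence satisfies data processing, and measures the area under the optimal ROC curve (Torgersen, 1991; see Reid and Williamson, 2011). With the samples used in (1),
$$\mathbb E_{p(x)}D(p(z|x)\|q(z|x))=\mathbb E\,\operatorname{sign}\left(\frac{p(x,z)}{q(z|x)}-\frac{p(x,z')}{q(z'|x)}\right),$$
so this objective is tractable at level 1.

In Example 1 it equals $\frac1{16}\sum_{z<z'}|s_z-s_{z'}|$, and its difference between $s$ and $s'$ is $-1/32$ for both values of $j$. For a member of $\mathcal C_3$, that difference is proportional to $j$. The objective is therefore not equivalent to a member of $\mathcal C_3$.

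## B Proofs

*Proof of Theorems 1, 2 and 3.*

**1) Upper bounds.** Up to the data entropy, each member of $\mathcal C_1$ is the mean of a random variable of magnitude $O(n)$ that takes $O(1)$ queries to draw. The other terms of $\mathcal C_2$ and $\mathcal C_3$ are read from the supplied laws. Chebyshev's inequality gives Theorem 1(1).

Now take an $R$-bounded model and fix $x$. Draw $z_1,\dots,z_M$ from $q(\cdot|x)$, with ratios $t_i$ and empirical mean $\bar t$. The numbers $t_i/\bar t\in[R^{-2},R^2]$ can be computed, because $p(x)$ cancels.

Since $\mathbb Et_i=1$, Hoeffding's inequality and uniform continuity show that $M^{-1}\sum_ig(t_i/\bar t)\to\mathbb E\,g(t)$ in $L^1$ for each continuous $g$, uniformly in $x$ and the model. Apply this to the generators and to the powers $t^\gamma$. The moments stay in a compact subset of $(0,\infty)$, where $\log$ is Lipschitz. Averaging these bounded estimates over draws of $x$ gives Theorem 2(1).

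For Theorem 3, the estimates of the two KL divergences are
$$\log\bar t-\overline{\log t}\qquad\text{and}\qquad \overline{t\log t}\,/\,\bar t-\log\bar t .$$
Both have magnitude $O(\log R)$. Since $\mathbb Et^2\le R$, we have $\mathbb E|\bar t-1|\le\sqrt{R/M}$, and the other two averages have standard deviation at most $\sqrt{R/M}\log R$. Also $|\log\bar t|$ and $|\overline{t\log t}/\bar t-\overline{t\log t}|$ are $O(|\bar t-1|\log R)$. For fixed $\varepsilon$, it therefore suffices to take $M=O(R\log^2R)$ and $O(\log^2R)$ draws of $x$.

**2) Gadgets.** A *block* is a model whose arrays $p,q$ need not be normalized, with some of its latent points marked *hidden*. Conditionals and ratios are defined as before. The entries may depend on a small $\delta>0$, subject to two conditions:

- $q(z|x)\le\delta$ whenever $z$ is hidden;
- all nonzero entries lie in $[\delta^\kappa,\kappa]$ for a constant $\kappa$.

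The *view* from a point $e$ of a block records the root $e$ and the tables $p(z)$, $p(x|z)$, $q(z|x)$, with all hidden points other than $e$ deleted. Views are taken up to renaming.

Write $[\,\cdot\,]$ for a unit point mass. To each block we attach the measures
$$\sum_x[\mathrm{view}(x)],\quad \sum_xq(x)[\mathrm{view}(x)],\quad \sum_z[\mathrm{view}(z)],\quad \sum_x[q(x)],\tag{2}$$
$$U=\sum_xq(x)[u(x)],\qquad V=\sum_zq(z)[v(z)],\qquad W=\sum_{x,z}q(x,z)[r(x,z)].$$
We call the last measure in (2) the *histogram*. All seven measures extend linearly to formal combinations of blocks.

A *level 1 gadget* is a fixed integer combination $G$ of blocks for which the four measures in (2) vanish. It also has level 2 if $U=V=0$, and level 3 if in addition $W=0$. It is *open* if it has no hidden points and does not depend on $\delta$.

Form the disjoint union of the positive blocks of $G$, with multiplicity, and do the same for the negative blocks. By (2), the two unions have equal $p$-mass and equal $q$-mass. Add to both the same *padding*, consisting of any fixed blocks without hidden points. Then add one isolated pair $(x,z)$ that brings both masses to a large constant $m$. Dividing by $m$ gives two models $T^+$ and $T^-$.

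For a model $T$, define $T^\circ$ by
$$p^\circ(x,z)=p(z)/|\mathcal X|,\qquad q^\circ(x,z)=q(x)p(z).$$
It has the same data and prior as $T$. Its laws $U,V,W$, and all terms of Definition 3, depend only on the histogram of $T$. The two models
$$M^+=\tfrac12T^+\sqcup\tfrac12(T^-)^\circ,\qquad M^-=\tfrac12(T^+)^\circ\sqcup\tfrac12T^-$$
share their data and prior. Define the *gap* $\Gamma(\mathcal L)=\mathcal L(M^+)-\mathcal L(M^-)$.

**3) From gadgets to lower bounds.**

**Lemma 1.** *For each padded level $k$ gadget there are $c,C>0$ with the following property. If $\delta$ is small, $n\ge C\log(1/\delta)$ and $|\Gamma(\mathcal L)|>\varepsilon$, then $\varepsilon$-selection at level $k$ needs $c/\delta$ queries. The hard models have the same values of $r$ and $t$ as $M^\pm$.*

*Proof.* Let $N=\lceil\delta^{-2}\rceil$. Let $T_N^\pm$ consist of $N$ disjoint copies of $T^\pm$, each of weight $1/N$, with distinct uniformly random names in $\{0,1\}^{n-1}$. Take $(T_1,T_2)$ to be either $(T_N^+,T_N^-)$ or $(T_N^-,T_N^+)$, named independently. Present the candidates
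$$\tfrac12T_1\sqcup\tfrac12T_2^\circ\qquad\text{and}\qquad\tfrac12T_1^\circ\sqcup\tfrac12T_2,$$
using one more bit to identify the half. They have size $n$ if $C$ is large.

Copying changes no ratio or divergence term, and adds $\frac12\log N$ to each mutual information of each candidate. The objective values therefore differ by $\Gamma$ in one case and by $-\Gamma$ in the other, so selection distinguishes the cases. The laws supplied at level $k$ are the same in both cases, by the definition of a gadget.

Each query to a candidate can be simulated by $O(1)$ queries to $T_1,T_2$, if we also allow membership tests and uniform draws of $x$. Call a draw from the prior, the data or the uniform distribution an *entry*. At each entry, give the algorithm the whole view from the drawn point, with names.

Compare this with a simulator. It answers each entry with an independent view from the appropriate law, under unused random names. It answers other queries from the revealed views, giving probability zero to pairs from different views and reporting all other strings as absent. The two experiments can be coupled to agree until one of these events occurs:

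- two entries fall in the same copy;
- an encoder draw in $T_1$ or $T_2$ returns a hidden point;
- the algorithm guesses the name of an unrevealed point.

Over $Q\le1/\delta$ queries, these events have total probability $O(Q^2/N+Q\delta+QN2^{-n})=O(Q\delta)$.

The three laws of views are the same for $T^+$ and $T^-$ by (2). For prior draws this uses the fact that the root's value $p(z)$ is part of its view. Hence the same simulator serves both cases, and the two transcripts are within $O(Q\delta)$ in total variation. Success requires distance at least $1/3$. ∎

Say that a gadget *refutes* $\mathcal L$ if, for some padding, $\Gamma(\mathcal L)$ has a nonzero limit as $\delta\to0$. Lemma 1 with $\delta=e^{-n/C}$ then gives an exponential lower bound. If the gadget is open, the bound holds on $R$-bounded models for a constant $R$. Theorems 2(2) and 1(2) thus follow from two claims:

**(A)** If no open level $k$ gadget refutes $\mathcal L$, then $\mathcal L\in\mathcal C_k+\mathcal P$.

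**(B)** If no level $k$ gadget refutes $\mathcal L$, then $\mathcal L\in\mathcal C_k$.

For a member of $\mathcal C_k$, the gap tends to zero on every level $k$ gadget. Otherwise Lemma 1 with $n=\lceil C\log(1/\delta)\rceil$ would contradict step 1. We may therefore subtract members of $\mathcal C_k$ freely. Put
$$\mathcal K_p=\mathbb E_{p(x)}D_{\rm KL}(p(z|x)\|q(z|x)),\qquad \mathcal K_q=\mathbb E_{q(x)}D_{\rm KL}(q(z|x)\|p(z|x)).$$
The identities
$$I_p=\mathcal K_p-\mathcal L_{\rm VMI},\qquad I_q=\mathbb E_q\log\frac{q(z|x)}{p(z)}-D_{\rm KL}(q(z)\|p(z))$$
let us assume $\alpha_1=\alpha_2=0$.

For a block, and by linearity for a gadget, define
$$\Lambda=\int f_1\,dW+\int f_2\,dU+\int f_3\,dV+\sum_x\big(p(x)D_4+q(x)D_5\big)+\sum_z\big(p(z)D_6+q(z)D_7\big),$$
where $D_4,\dots,D_7$ are evaluated on the conditionals at the indicated point. This expression is homogeneous in the masses and additive over disjoint unions. Its contributions from the padding, the added pair and $(T^\pm)^\circ$ cancel in the gap, so
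$$\Gamma=\frac{\Lambda(G)}{2m}+\sum_{i=1}^3\sum_\gamma c_{i\gamma}\log\frac{\mu^+_{i\gamma}}{\mu^-_{i\gamma}}.\tag{3}$$
Here $\mu^\pm_{i\gamma}$ is the $\gamma$-th moment of $W,U,V$ in $M^\pm$, for $i=1,2,3$ respectively. The $i$-th inner sum vanishes if the corresponding measure of $G$ does.

In an open gadget, $\mathrm{view}(x)$ determines $p(x)$ and both conditionals of $z$ given $x$. By (2), members of $\mathcal P$ then have gap zero. When proving (A), we may subtract these too.

Most of our gadgets are *cubes* $\sum_\sigma(-1)^{|\sigma|}B_\sigma$, indexed by two or three switches $\sigma_j\in\{0,1\}$. Any term that ignores a switch cancels in a cube.

**4) Two analytic lemmas.** Write $g\simeq g'$ if $g-g'$ is affine. An affine generator gives the zero divergence. Write $\Delta_w$ for a centered second difference in the variable $w$. A continuous function on $(0,\infty)$ is affine exactly when all its second differences vanish.

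**Lemma 2.** *Let $g,g_0,g_1$ be continuous on $(0,\infty)$.*

**1)** *If $g(\lambda t)\simeq g_0(t)+\lambda g_1(t)$ for every $\lambda>0$, then $g_0\simeq c_0\log t$ and $g_1\simeq c_1t\log t$ for some $c_0,c_1$.*

**2)** *If $\Delta_b\Delta_w\big(b\,g(w/b)\big)=0$ for all points and steps, then $g\simeq c_0\log t+c_1t\log t$ for some $c_0,c_1$.*

*Proof.* For 1), expand $g(\lambda\lambda't)$ in two ways:
$$g_0(\lambda't)+\lambda g_1(\lambda't)\simeq g_0(t)+\lambda\lambda'g_1(t).$$
Using two values of $\lambda$ gives $g_j(\lambda't)\simeq(\lambda')^jg_j(t)$ for $j=0,1$. The distribution $t^{2-j}g_j''$ on $(0,\infty)$ is thus invariant under all dilations, so it is constant. Integrating twice gives 1).

For 2), $b\,\Delta_wg(w/b)$ is affine in $b$. Interpolating at $b=1,2$ gives, as functions of $w$,
$$b\,g(w/b)\simeq(2-b)g(w)+2(b-1)g(w/2).$$
Divide by $b$ and apply 1) with $\lambda=1/b$. ∎

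Fix a finite set of orders in $\mathbb R\setminus\{0,1\}$, and let $\ell$ be its size plus one. For $y\in(0,\infty)^\ell$ with mean one, put $s_\gamma(y)=\ell^{-1}\sum_iy_i^\gamma$.

**Lemma 3.** *Suppose no $\psi_\gamma$ is constant on an interval and $\sum_\gamma a_\gamma\psi_\gamma(s_\gamma(y))$ does not depend on $y$. Then every $a_\gamma$ is zero.*

*Proof.* Consider the map $y\mapsto(\ell^{-1}\sum_iy_i,(s_\gamma(y))_\gamma)$ on $(0,\infty)^\ell$. Up to nonzero row factors, its Jacobian is a generalized Vandermonde matrix, which is nonsingular when the $y_i$ are distinct. The vectors $(s_\gamma(y))_\gamma$ with $y$ of mean one therefore cover an open box. Vary one coordinate of this box at a time. ∎

We will use $\psi(s)=\log\frac{4s}{(1+s)^2}$, which is the alternating sum over two switches of $\log\frac{s^{\sigma_1}+s^{\sigma_2}}2$.

**5) Claim (A): conditionals of $x$ given $z$.** Assume that no open level $k$ gadget refutes $\mathcal L$, and subtract the terms $D_4,D_5$.

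*Rényi parts.* Take one latent point and data points $x_{ji}$ for $j\in\{1,2\}$ and $i\le\ell$, with
$$p(x_{ji})=\frac a{2\ell},\qquad q(x_{ji})=\frac{b\,y_i^{\sigma_j}}{2\ell}.$$
The views, $p(z)$ and $q(z)$ are constant, and each data point depends on one switch. The cube is therefore an open level 3 gadget. The parts involving $f_6,f_7$ cancel for the same reason, leaving
$$0=\Lambda=\sum_\gamma(ac_{6\gamma}+bc_{7\gamma})\,\psi(s_{1-\gamma}(y)).$$
Since $a,b>0$ are arbitrary, Lemma 3 gives $c_{6\gamma}=c_{7\gamma}=0$.

*Generators.* The two terms now contribute $\sum q(x,z)H(r,v)$, where
$$H(r,v)=vf_6(r/v)+f_7(r/v).$$
Fix $b>h>0$ and $\lambda>0$. Take one latent point and three data points. The first two have $p$-mass 1 and $q$-masses $b\pm\sigma_1h$. The third has a large $p$-mass $a$ and $q$-mass $(2+a)\lambda^{-\sigma_2}-2b>0$, so that $v=\lambda^{\sigma_2}$.

The views are constant, each data point depends on one switch, and $V$ ignores $\sigma_1$. This is again an open level 3 gadget. The third point's contribution to $\Lambda$ ignores $\sigma_1$, so
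$$\Delta_b\big(bH(1/b,\lambda)-bH(1/b,1)\big)=0.$$
Hence $H(r,\lambda)-H(r,1)$ is affine in $r$. Setting $r=\lambda t$ gives
$$(f_6+f_7)(\lambda t)\simeq f_7(t)+\lambda f_6(t).$$
By Lemma 2, $f_7\simeq c_0\log t$ and $f_6\simeq c_1t\log t$. By the chain rule, each of the two terms is a multiple of a joint KL divergence minus the corresponding latent KL divergence. We may therefore assume that only $D_1,D_2,D_3$ remain.

**6) Claim (A): joint and marginal terms.**

*Removing Rényi parts.* Suppose that, for an open level $k$ gadget, only one index $i$ can contribute to the double sum in (3). Suppose also that the corresponding measure of $G$ has a nonzero $\gamma$-th moment for every $\gamma\ne0,1$. We show that every $c_{i\gamma}$ is zero.

Pad with $\ell$ isolated pairs of $p$-masses $y_j/\ell$ and $q$-masses $1/\ell$. Varying $y$ changes neither $\Lambda(G)$, the total masses, nor the histogram. Moreover,
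$$2m\mu_{i\gamma}^\pm=e_\gamma^\pm+s_\gamma(y),$$
where $e_\gamma^\pm$ are positive constants whose difference is that nonzero moment. Apply Lemma 3 to (3), with $\psi_\gamma(s)=\log\frac{e_\gamma^++s}{e_\gamma^-+s}$.

*The joint term.* For $k=3$, claim (A) already follows from step 5. For $k\le2$, fix $w>h>0$ and $b>d>0$. On $\{\pm1\}^2$, set
$$p(x,z)=w+\sigma_1hxz,\qquad q(x,z)=b+(\sigma_2+\sigma_3-1)d.$$
The views depend only on $\sigma_1$, and $q(x)$ is affine in $\sigma_2,\sigma_3$. The histogram, $U$ and $V$ ignore $\sigma_1$. The cube is thus an open level 2 gadget, and
$$\int g\,dW=-2\Delta_b\Delta_w\big(b\,g(w/b)\big).$$
For $g=t^\gamma$, this is $-2\Delta_b(b^{1-\gamma})\Delta_w(w^\gamma)\ne0$. So $D_1$ has no Rényi part, and Lemma 2 gives $f_1\simeq c_0\log t+c_1t\log t$.

The chain rule splits this joint term into a $D_2$ term and a member of $\mathcal P$. This proves (A) for $k=2$, and leaves only $D_2,D_3$ for $k=1$.

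*The marginal terms.* For $b>d>0$, let $\nu_a$ be the signed measure with
$$\int g\,d\nu_a=\Delta_b\big(b\,g(a/b)\big),$$
where the step is $d$. Define two cubes.

- $C_a$ has one latent point and two data points, with $p$-masses $a$ and $q$-masses $b+(2\sigma_j-1)d$ for $j=1,2$. It is an open level 1 gadget with $U=W=0$ and $V=2\nu_a$.
- $E_a$ has a single pair, with $p$-mass $a$ and $q$-mass $b+(\sigma_1+\sigma_2-1)d$. Its view measures vanish, its histogram does not depend on $a$, and $U=V=W=\nu_a$. Thus $E_a-E_{a'}$ is an open level 1 gadget.

The $\gamma$-th moment of $\nu_a$ is $a^\gamma\Delta_b(b^{1-\gamma})\ne0$. The gadget $C_a$ therefore removes the Rényi part of $D_3$. It then shows that $bf_3(a/b)$ is affine in $b$, so $f_3$ is affine and $D_3=0$.

Likewise, $E_a-E_1$ with $a\ne1$ removes the Rényi part of $D_2$, and then gives $f_2(at)\simeq f_2(t)$. By Lemma 2, $\mathcal L$ is a multiple of
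$$D_{\rm KL}(q(x)\|p(x))=D_{\rm KL}(q(x,z)\|p(x,z))-\mathcal K_q\in\mathcal C_1+\mathcal P.$$
This proves (A).

**7) Claim (B): conditionals of $z$ given $x$.** Assume that no level $k$ gadget refutes $\mathcal L$. By (A), we may take $\mathcal L\in\mathcal P$. Every new block below has a single data point, so $V=W$.

*Rényi parts.* Let $p(x)=a$ and $q(x)=b$. Take a visible point $z_0$ with $q(z_0|x)=1-\delta$ and $p(z_0|x)=1-\eta$. For $j\in\{1,2\}$ and $i\le\ell$, take hidden points with
$$q(z_{ji}|x)=\frac\delta{2\ell},\qquad p(z_{ji}|x)=\frac{\eta\,y_i^{\sigma_j}}{2\ell}.$$
Each view and each latent point depends on at most one switch, while $U$ and the histogram are constant. The cube is a level 3 gadget, and the parts involving $f_4,f_5$ cancel. The $\gamma$-th moment of $t$ is
$$A_\gamma+B_\gamma\frac{s_\gamma^{\sigma_1}+s_\gamma^{\sigma_2}}2,\qquad A_\gamma=(1-\delta)^{1-\gamma}(1-\eta)^\gamma,\quad B_\gamma=\delta^{1-\gamma}\eta^\gamma.$$
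The alternating sum of its logarithm tends to $\psi(s_\gamma)$ if $A_\gamma/B_\gamma\to0$, and to zero if $A_\gamma/B_\gamma\to\infty$.

Take $\eta=1-\delta^K$ for a large constant $K$. Then $A_\gamma/B_\gamma\sim\delta^{K\gamma+\gamma-1}$, so
$$\Lambda\to\sum_{\gamma>0}(ac_{4\gamma}+bc_{5\gamma})\,\psi(s_\gamma(y)).$$
Taking $\eta=\delta^K$ instead gives $A_\gamma/B_\gamma\sim\delta^{-K\gamma+\gamma-1}$, and the limit is the same sum over $\gamma<0$. Both limits must vanish for all $a,b,y$. Lemma 3 gives $c_{4\gamma}=c_{5\gamma}=0$.

*Generators.* Fix $w>h>0$ and $A,d>0$. Choose $0<e<1/4$ with $a_0=(A-2ew)/3>0$. Take five latent points, the last two hidden, with encoder probabilities $(e,e,1-2e-2\delta,\delta,\delta)$. The first four have $p$-masses
$$e(w+\sigma_1h),\qquad e(w-\sigma_1h),\qquad a_0,\qquad a_0+\sigma_2d.$$
Use the third switch in one of two ways:

- (i) the fifth $p$-mass is $a_0$, and $q(x)=1+\sigma_3$;
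- (ii) the fifth $p$-mass is $a_0+\sigma_3d$, and $q(x)=1$.

In both cubes, the view from the fourth point ignores $\sigma_3$. All other views ignore $\sigma_2$, as does $q(x)$. The measure $U$ ignores $\sigma_1$. In $V=W$, the first three points ignore $\sigma_2$ and the last two ignore $\sigma_1$. So both cubes are level 3 gadgets.

Each block contributes
$$\sum_zq(z|x)\big(p(x)f_4(t)+q(x)f_5(t)\big)$$
to $\Lambda$. The terms of the last three points ignore $\sigma_1$ and cancel exactly, so $\Lambda$ does not depend on $\delta$.

In (i), the $f_4$ terms ignore $\sigma_3$. What remains is
$$\Delta_w\big(f_5(w/(A+d))-f_5(w/A)\big)=0.$$
Hence $f_5(\lambda t)\simeq f_5(t)$ for all $\lambda>0$, and Lemma 2 gives $f_5\simeq c\log t$.

In (ii), the $f_5$ terms now cancel by the same identity. What remains is $\Delta_b\Delta_w\big(bf_4(w/b)\big)=0$, at $b=A+d$ with step $d$. Lemma 2 gives $f_4\simeq c_0\log t+c_1t\log t$.

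After subtracting a multiple of $\mathcal L_{\rm sym}$, we have $\mathcal L=\theta_p\mathcal K_p+\theta_q\mathcal K_q$ for real $\theta_p,\theta_q$. The chain rule gives $\mathcal K_p\in\mathcal S_3$ and $\mathcal K_q\in\mathcal S_2$, which proves (B) for $k=3$. It also gives
$$\Lambda=\int(\theta_p\,t\log t-\theta_q\log t)\,d(W-U).\tag{4}$$

*The last two coefficients.* For $a>h>0$, let $F_{a,h}$ be the following cube. It has $q(x)=1$ and three latent points, the last two hidden, with encoder probabilities $(1-2\delta,\delta,\delta)$. Their $p$-masses are $a_0$, $a_0+\sigma_1h$ and $a_0+\sigma_2h$, where $a_0=(a-h)/3$. No view depends on both switches. So $F_{a,h}$ is a level 1 gadget, with
$$V=W=0,\qquad U=[a-h]-2[a]+[a+h].$$

Take $b=2$ and $d=1$ in the definitions of $\nu_a$, $C_a$ and $E_a$. Then $\nu_{6h}=[6h]-4[3h]+3[2h]$, which is also the measure $U$ of $3F_{3h,h}+2F_{4h,h}+F_{5h,h}$. Consequently
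$$G_h=2E_{6h}-C_{6h}-2\,(3F_{3h,h}+2F_{4h,h}+F_{5h,h})$$
has vanishing view measures, $U=V=0$ and $W=2\nu_{6h}$. Its histogram does not depend on $h$, so $G_2-G_1$ is a level 2 gadget.

Now $\int t\log t\,d\nu_a=a\log\frac43$, while $\int\log t\,d\nu_a$ does not depend on $a$. By (4), this gadget has $\Lambda=12\,\theta_p\log\frac43$. Thus $\theta_p=0$ when $k\le2$, which proves (B) for $k=2$.

For $k=1$, the gadget $F_{2,1}$ then has $\Lambda=\theta_q\log\frac34$. So $\theta_q=0$, and (B) is proved.

**8) The lower bound in Theorem 3.** After subtracting a member of $\mathcal C_k$, the objective is a member of $\mathcal P\setminus\mathcal C_k$ with no Rényi part. By step 7, it is refuted by a level $k$ gadget that is one of (i), (ii), $G_2-G_1$ and $F_{2,1}$.

In these gadgets, the $p$-masses and the values $q(x)$ do not depend on $\delta$, and every nonzero encoder probability is at least $\delta$. The hard models are therefore $(C'/\delta)$-bounded for a constant $C'$. Lemma 1 with $\delta=C'/R$ gives the bound $\Omega(R)$. ∎

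*Proof of Corollary 1.* The listed expectations can be estimated with $O(n^2/\varepsilon^2)$ queries, and the remaining terms are supplied at level $k$. Theorem 1 therefore gives $\mathcal L=\mathcal L'+c\,\mathcal L_{\rm sym}$ with $\mathcal L'\in\mathcal S_k$. Each of $\mathcal L$ and $\mathcal L'$ takes equal values on the two models of Example 1, while $\mathcal L_{\rm sym}$ does not. Hence $c=0$. ∎
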